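# GRADIENT CLUSTER IMBALANCE: A SHORT PROOF WITHOUT DECOUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent is slow when the data fall into clusters with orthogonal gradients and heavy-tailed frequencies. Anonymous (2027) bounds the number of iterations it needs on smooth convex problems of this kind. That proof splits the parameter space into subspaces, imports a convergence theorem for each, and tunes a cutoff between frequent and rare clusters. We prove the same theorem from the definitions, with one chain of inequalities and one integral. The argument uses no subspace decomposition, no common minimizer and no external convergence result. It also yields the companion theorem for stochastic gradient descent. For gradient descent, it shows that orthogonality can be weakened to nonnegative correlation, and a one-line change gives the optimal exponent under Zipf's law.

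## 1 INTRODUCTION

Rare classes are learned slowly by gradient descent (GD), which helps explain the advantage of Adam on language data (Kunstner et al., 2024). Kunstner and Bach (2025) quantified the slowdown on a quadratic bigram model with $m$ tokens and frequencies $\pi_i\propto i^{-\alpha}$. The time to reach relative error $\varepsilon$ scales as $m^\alpha$ for $\alpha<1$ and as $m^{1-\varepsilon}$ for $\alpha=1$, and it stays bounded for $\alpha>1$. Their analysis rests on a closed form for the iterates.

The main theorem of Anonymous (2027, Theorem 1) gives upper bounds of this form for all smooth convex losses whose gradients form orthogonal clusters. Its proof first shows that each cluster loss depends only on a projection of the parameters, so that GD decouples into $m$ separate runs. It then applies Theorem 2.1.14 of Nesterov (2018) to each run. Finally, it divides the clusters into a head and a tail, choosing the cutoff and the horizon together in each regime. We know of no other proof at this level of generality.

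This raises a question: must the problem be decoupled before its convergence can be analyzed?

### 1.1 CONTRIBUTIONS

Decoupling is unnecessary. Convexity alone shows that steps taken for other clusters cannot hurt a given cluster, so those steps can be left out of the distance to its minimizer.

**A direct proof.** We prove the theorem with the same assumptions, step-size, last iterate and exponents. The optimization part is the textbook telescoping argument for a single function, with one additional use of convexity. This replaces both the subspace lemma and the imported theorem. One integral then replaces the cutoffs. The entire proof is in Section 3.1.

**Consequences of the argument.** The same potential and integral give Theorem 2 of Anonymous (2027) on stochastic gradient descent (SGD). For GD, the proof also covers problems that do not decouple, and it leads to the best possible exponent at $\alpha=1$.

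## 2 GRADIENT CLUSTERS AND FREQUENCY IMBALANCE

We work in the setting of Anonymous (2027). Cluster $i$ has a distribution $p_i$ supported on a set $\mathcal C_i$, and the objective on $\mathbb R^d$ is

$$\mathcal L(\mathbf w)=\sum_{i=1}^m\pi_i\mathcal L_i(\mathbf w),\qquad \mathcal L_i(\mathbf w)=\mathbb E_{z\sim p_i}[\ell(\mathbf w;z)],\qquad \pi_i=\frac{i^{-\alpha}}{H},\qquad H=\sum_{i=1}^m i^{-\alpha},$$

with $\alpha\ge0$. Losses and gradients are taken to be integrable. We write $\mathcal L^*$ and $\mathcal L_i^*$ for the infima of $\mathcal L$ and $\mathcal L_i$.

**Condition 1** (Convexity and smoothness). *For every $z,\mathbf w,\mathbf w'$,*

$$0\le \ell(\mathbf w';z)-\ell(\mathbf w;z)-\langle\nabla\ell(\mathbf w;z),\mathbf w'-\mathbf w\rangle\le \tfrac L2\|\mathbf w'-\mathbf w\|^2 .$$

**Assumption 1** (Orthogonal clusters). *If $z\in\mathcal C_i$ and $z'\in\mathcal C_j$ with $i\ne j$, then $\langle\nabla\ell(\mathbf w;z),\nabla\ell(\mathbf w';z')\rangle=0$ for every $\mathbf w,\mathbf w'$.*

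**Assumption 2** (Comparable clusters). *There are $R,\Delta_{\min},\Delta_{\max}>0$ such that each $\mathcal L_i$ has a minimizer $\mathbf u_i$ with*

$$\|\mathbf w_0-\mathbf u_i\|\le R,\qquad \Delta_{\min}\le\mathcal L_i(\mathbf w_0)-\mathcal L_i^*\le\Delta_{\max}.$$

Taking expectations, each $\mathcal L_i$ satisfies the inequalities of Condition 1, and gradients of different $\mathcal L_i$ are orthogonal.

## 3 OPTIMIZATION DYNAMICS WITHOUT DECOUPLING

Throughout, $O(\cdot)$ refers to $m\to\infty$ with $L,R,\Delta_{\min},\Delta_{\max},\alpha$ and $\varepsilon\in(0,1)$ fixed.

### 3.1 Rate of gradient descent

**Theorem 1** (Anonymous, 2027). *Suppose Condition 1 and Assumptions 1 and 2 hold, and let $\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t)$ with $\eta=1/(\pi_1L)$. Then $\mathcal L(\mathbf w_T)-\mathcal L^*\le\varepsilon(\mathcal L(\mathbf w_0)-\mathcal L^*)$ after*

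$$T=\begin{cases}O(m^\alpha)&\text{if }0\le\alpha<1,\\ O(m^{1-c_1\varepsilon})&\text{if }\alpha=1,\\ O(1)&\text{if }\alpha>1\end{cases}\qquad\text{iterations, where } c_1=\frac{\Delta_{\min}}{\Delta_{\max}}.$$

*Proof.* **One cluster.** Fix $i$. Let $f_i=\mathcal L_i-\mathcal L_i^*$, $\mathbf g_t=\nabla f_i(\mathbf w_t)$ and $h=\eta\pi_i=i^{-\alpha}/L\le1/L$. Write the update as

$$\mathbf w_{t+1}=\mathbf w_t-h\mathbf g_t-\mathbf v_t,$$

where $\mathbf v_t$ collects the other clusters, so that $\langle\mathbf g_t,\mathbf v_s\rangle=0$ for all $s,t$. Define a residual that ignores those clusters,

$$\mathbf r_0=\mathbf w_0-\mathbf u_i,\qquad \mathbf r_{t+1}=\mathbf r_t-h\mathbf g_t. \tag{1}$$

Since $\mathbf w_t-\mathbf u_i=\mathbf r_t-\sum_{s<t}\mathbf v_s$, we have $\langle\mathbf g_t,\mathbf w_t-\mathbf u_i\rangle=\langle\mathbf g_t,\mathbf r_t\rangle$. Therefore

$$\begin{aligned}
f_i(\mathbf w_{t+1})&\le f_i(\mathbf w_t-h\mathbf g_t)&&\text{(convexity at }\mathbf w_{t+1}\text{, as }\langle\mathbf g_{t+1},\mathbf v_t\rangle=0)\\
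&\le f_i(\mathbf w_t)-\tfrac h2\|\mathbf g_t\|^2&&\text{(smoothness, as }hL\le1)\\
&\le \langle\mathbf g_t,\mathbf r_t\rangle-\tfrac h2\|\mathbf g_t\|^2&&\text{(convexity at }\mathbf w_t\text{, as }f_i(\mathbf u_i)=0)\\
&=\tfrac1{2h}\big(\|\mathbf r_t\|^2-\|\mathbf r_{t+1}\|^2\big).
\end{aligned}\tag{2}$$

By the first two lines, $f_i(\mathbf w_t)$ is nonincreasing. Summing (2) over $0\le t<T$ thus gives $Tf_i(\mathbf w_T)\le R^2/(2h)$, and so

$$f_i(\mathbf w_T)\le\min\Big\{f_i(\mathbf w_0),\ \frac{LR^2\,i^\alpha}{2T}\Big\}. \tag{3}$$

**All clusters.** Set $\tau=2\Delta_{\max}T/(LR^2)$. Average (3), and bound the resulting sum of nonincreasing terms by its integral:

$$\sum_{i=1}^m\pi_if_i(\mathbf w_T)\le\frac{\Delta_{\max}}H\sum_{i=1}^m\min\Big\{i^{-\alpha},\frac1\tau\Big\}\le\Delta_{\max}\frac{J(\tau)}H,\qquad J(\tau):=\int_0^m\min\Big\{x^{-\alpha},\frac1\tau\Big\}\,dx. \tag{4}$$

The integrand equals $1/\tau$ up to $x=\tau^{1/\alpha}$ and $x^{-\alpha}$ afterwards, which gives the second column below. For $\delta\in(0,1)$, the last column is the value of $\tau$ at which the ratio of the two bounds equals $\delta$.

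| Regime | $J(\tau)$ is at most | $H$ is at least | $\tau_m(\delta)$ |
|---|---|---|---|
| $0\le\alpha<1$ | $m/\tau$ | $m^{1-\alpha}$ | $m^\alpha/\delta$ |
| $\alpha=1$ | $1+\log(m/\tau)$, for $\tau\le m$ | $\log m$ | $e\,m^{1-\delta}$ |
| $\alpha>1$ | $\frac{\alpha}{\alpha-1}\,\tau^{1/\alpha-1}$ | $1$ | $\big(\frac{\alpha}{(\alpha-1)\delta}\big)^{\alpha/(\alpha-1)}$ |

In the middle row, $\tau_m(\delta)\le m$ once $m\ge e^{1/\delta}$, which we may assume. Since $J$ is nonincreasing,

$$J(\tau)/H\le\delta\qquad\text{for all }\tau\ge\tau_m(\delta). \tag{5}$$

Now take any $T\ge LR^2\tau_m(c_1\varepsilon)/(2\Delta_{\max})$, a threshold of the stated order. By (4) and (5),

$$\sum_i\pi_if_i(\mathbf w_T)\le\varepsilon\Delta_{\min}\le\varepsilon\sum_i\pi_if_i(\mathbf w_0).$$

Rearranging and using $\sum_i\pi_i\mathcal L_i^*\le\mathcal L^*$ gives the claim,

$$\mathcal L(\mathbf w_T)\le\varepsilon\mathcal L(\mathbf w_0)+(1-\varepsilon)\sum_i\pi_i\mathcal L_i^*\le\varepsilon\mathcal L(\mathbf w_0)+(1-\varepsilon)\mathcal L^*.\qquad\square \tag{6}$$

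**Stochastic gradient descent.** SGD draws a cluster $I_t\sim\pi$ and a sample $z_t\sim p_{I_t}$, independently of the past, and sets $\mathbf w_{t+1}=\mathbf w_t-\frac1L\nabla\ell(\mathbf w_t;z_t)$. Its guarantee uses one more hypothesis.

**Condition 2** (Interpolation). *Some $\mathbf w^*$ satisfies $\nabla\ell(\mathbf w^*;z)=0$ for every $z$.*

**Theorem 2** (Anonymous, 2027). *Suppose Conditions 1 and 2 and Assumptions 1 and 2 hold. The SGD average $\bar{\mathbf w}_T=\frac1T\sum_{t=0}^{T-1}\mathbf w_t$ satisfies $\mathbb E[\mathcal L(\bar{\mathbf w}_T)]-\mathcal L^*\le\varepsilon(\mathcal L(\mathbf w_0)-\mathcal L^*)$ after*

$$T=\begin{cases}O(m)&\text{if }0\le\alpha<1,\\ O(m^{1-c_2\varepsilon}\log m)&\text{if }\alpha=1,\\ O(1)&\text{if }\alpha>1\end{cases}\qquad\text{iterations, where } c_2=\frac{2\Delta_{\min}}{LR^2}.$$

Appendix A.1 reuses the residual (1) and the estimate (5) to show that $T\ge H\tau_m(c_2\varepsilon)$ suffices. The power-law sum does not have to be analyzed a second time.

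### 3.2 Weaker assumptions and the optimal exponent

The proof of Theorem 1 is complete. We record two further facts that it makes easy to see.

**Orthogonality is more than is needed.** Assumption 1 enters only in the first and third lines of (2), and only through a sign.

**Corollary 1.** *Theorem 1 remains true if Assumption 1 is replaced by the following requirement on the iterates:*

$$\langle\nabla\mathcal L_i(\mathbf w_t),\nabla\mathcal L_j(\mathbf w_s)\rangle\ge0\qquad\text{for all } i\ne j\text{ and } s<t.$$

*Proof.* We now have $\langle\mathbf g_t,\mathbf v_s\rangle\ge0$ for $s<t$. Hence $f_i(\mathbf w_{t+1}+\mathbf v_t)\ge f_i(\mathbf w_{t+1})$ by convexity, and $\langle\mathbf g_t,\mathbf w_t-\mathbf u_i\rangle\le\langle\mathbf g_t,\mathbf r_t\rangle$. So (2) holds, and the rest is unchanged. □

For example, let $\mathcal L_i(\mathbf w)=\frac12\max\{0,1-\langle\mathbf x_i,\mathbf w\rangle\}^2$ for unit vectors $\mathbf x_i$ with positive pairwise inner products, and start at $\mathbf w_0=0$. Every gradient of $\mathcal L_i$ is a nonpositive multiple of $\mathbf x_i$, so Corollary 1 applies with $L=R=1$ and $\Delta_{\min}=\Delta_{\max}=\frac12$. The gradients of no two clusters span orthogonal subspaces, so the decoupling argument is unavailable.

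**The exponent under Zipf's law.** The proof bounds the same initial error from above by $\Delta_{\max}$ and from below by $\Delta_{\min}$. Subtracting before bounding is more accurate.

**Corollary 2.** *For $\alpha=1$, Theorem 1 holds with*

$$T=O(m^{1-\delta_*}),\qquad \delta_*=\frac{c_1\varepsilon}{1-\varepsilon+c_1\varepsilon}\ge c_1\varepsilon .$$

*If $\Delta_{\max}\le LR^2/2$, no smaller exponent of $m$ is valid for all admissible problems at this step-size.*

The improvement is strict when $c_1<1$. The restriction on $\Delta_{\max}$ is harmless, because smoothness already bounds each initial error by $LR^2/2$. The proof is in Appendix A.2.

## 4 DISCUSSION

Theorem 1 follows from two uses of convexity, one use of smoothness and an elementary integral. The residual (1) removes the need for projections. Inequality (6) removes the need to show that all clusters can be minimized at once.

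The model, both theorems and the plan of averaging a per-cluster bound like (3) are due to Anonymous (2027). The last three lines of (2) follow the classical telescoping analysis of GD (see Beck and Teboulle, 2009; Garrigos and Gower, 2023). Measuring distance along an auxiliary sequence is familiar from perturbed iterate analysis (Mania et al., 2017). Integral comparison is the usual way to evaluate power-law learning curves (Hutter, 2021; Kunstner and Bach, 2025). The hypothesis of Corollary 1 is a version, across time steps, of the absence of gradient conflict in multi-task learning (Yu et al., 2020). Our contribution is to observe that the telescoping argument runs on the original iterates, so that it also does the work of the decomposition.

Related scaling laws hold under other hypotheses. Zou et al. (2026) treat nearly orthogonal patterns with $\alpha>1$ under a Polyak–Łojasiewicz condition, and Benhaim et al. (2026) analyze the bigram model with cross-entropy loss. Our argument does not cover negatively correlated clusters, whose cross terms would have to be controlled in (2).

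## APPENDIX

## A PROOFS OF THE ADDITIONAL RESULTS

### A.1 Proof of Theorem 2

Fix $i$. By Conditions 1 and 2, $\ell(\mathbf u_i;z)-\ell(\mathbf w^*;z)$ is nonnegative. Its mean under $p_i$ is at most zero, because $\mathbf u_i$ minimizes $\mathcal L_i$. Hence $\mathbf u_i$ minimizes $\ell(\cdot\,;z)$ for $p_i$-almost every $z$.

Let $\varphi_t=\ell(\cdot\,;z_t)-\ell(\mathbf u_i;z_t)$ if $I_t=i$, and $\varphi_t=0$ otherwise. Almost surely, $\varphi_t$ is convex and $L$-smooth and attains its minimum $0$ at $\mathbf u_i$. Define $\mathbf r_t$ by (1), with $\mathbf g_t=\nabla\varphi_t(\mathbf w_t)$ and $h=1/L$. The vector $\mathbf w_t-\mathbf u_i-\mathbf r_t$ is a combination of gradients from other clusters, so it is orthogonal to $\mathbf g_t$ and to $\nabla f_i(\mathbf w_t)$.

As in the standard proof of co-coercivity, compare convexity at $\mathbf w_t$ with smoothness at $\mathbf u_i$:

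$$\varphi_t(\mathbf w_t)-\langle\mathbf g_t,\mathbf r_t\rangle+h\|\mathbf g_t\|^2\le\varphi_t(\mathbf u_i+h\mathbf g_t)\le\tfrac h2\|\mathbf g_t\|^2 .$$

Rearranging,

$$0\le\varphi_t(\mathbf w_t)\le\tfrac L2\big(\|\mathbf r_t\|^2-\|\mathbf r_{t+1}\|^2\big). \tag{7}$$

In particular $\|\mathbf r_t\|\le R$, so convexity at $\mathbf w_t$ and smoothness at $\mathbf u_i$ give $f_i(\mathbf w_t)\le f_i(\mathbf u_i+\mathbf r_t)\le LR^2/2$. Moreover, $\mathbb E[\varphi_t(\mathbf w_t)]=\pi_i\mathbb E[f_i(\mathbf w_t)]$, so summing (7) gives $\pi_i\sum_{t<T}\mathbb E[f_i(\mathbf w_t)]\le LR^2/2$. Jensen's inequality and the integral comparison in (4) now yield

$$\sum_i\pi_i\mathbb E[f_i(\bar{\mathbf w}_T)]\le\frac{LR^2}2\sum_i\min\Big\{\pi_i,\frac1T\Big\}\le\frac{LR^2}{2}\,\frac{J(T/H)}H .$$

We have $c_2\le1$, since $\Delta_{\min}\le f_i(\mathbf w_0)\le LR^2/2$. By (5), the right side is at most $\varepsilon\Delta_{\min}$ once $T\ge H\tau_m(c_2\varepsilon)$, and we conclude as in (6). The stated rates follow because $H$ is $O(m^{1-\alpha})$, $O(\log m)$ and $O(1)$ in the three regimes. □

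### A.2 Proof of Corollary 2

**Upper bound.** Let $D=(1-\varepsilon)\Delta_{\max}+\varepsilon\Delta_{\min}$, so that $\delta_*=\varepsilon\Delta_{\min}/D\in(0,1)$. Subtracting $\varepsilon f_i(\mathbf w_0)$ from (3) gives

$$f_i(\mathbf w_T)-\varepsilon f_i(\mathbf w_0)\le\min\Big\{D,\frac{LR^2\,i}{2T}\Big\}-\varepsilon\Delta_{\min}.$$

Average as in (4), with $D$ in place of $\Delta_{\max}$. By (5), the average is nonpositive once $T\ge LR^2\tau_m(\delta_*)/(2D)$. Then (6) applies.

**Lower bound.** Fix $\gamma\in(\delta_*,1)$ and let $k=\lfloor m^{1-\gamma}\rfloor$. On $\mathbb R^m$, take $\mathbf w_0=0$ and one sample per cluster, with loss $\mathcal L_i(\mathbf w)=\frac L2(\mathbf w[i]-b_i)^2$. Choose $b_i$ so that $Lb_i^2/2$ equals $\Delta_{\min}$ for $i\le k$ and $\Delta_{\max}$ for $i>k$. Then $|b_i|\le R$, all hypotheses hold, and $\mathcal L^*=0$.

In $T$ steps, GD multiplies $\mathcal L_i$ by $(1-1/i)^{2T}\ge1-2T/i$. Hence, uniformly over $T\le k$,

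$$H\mathcal L(\mathbf w_T)\ge\Delta_{\max}\sum_{i=k+1}^m\Big(\frac1i-\frac{2k}{i^2}\Big)\ge\gamma\Delta_{\max}\log m-O(1),$$

whereas

$$H\mathcal L(\mathbf w_0)=\big((1-\gamma)\Delta_{\min}+\gamma\Delta_{\max}\big)\log m+O(1).$$

The relative error is therefore at least $\gamma/(\gamma+c_1(1-\gamma))-o(1)$. Since $\gamma>\delta_*$, this exceeds $\varepsilon$ for large $m$, so more than $m^{1-\gamma}$ iterations are needed. As $\gamma$ can be arbitrarily close to $\delta_*$, the exponent $1-\delta_*$ cannot be lowered. □
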